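# A level method with square-summable errors for convex nondifferentiable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a level method for minimizing a convex Lipschitz function whose objective errors are square-summable, with a bound independent of the dimension. This strengthens the $O(k^{-1/2})$ efficiency of Kiwiel's proximal level method, and gives the rate $o(k^{-1/2})$ on every solvable problem in Hilbert space. The estimate matches that of Polyak's method, with a leading constant arbitrarily close to Polyak's, but the optimal value is not needed. Neither are the Lipschitz constant, the distance to a solution or the number of iterations. Conversely, every nonincreasing sequence of small enough $\ell_2$ norm can be forced as a lower bound on the errors of any deterministic method. The method stores a fixed number of vectors and uses one oracle call and one projection per iteration. It also certifies its accuracy with a nearly optimal leading constant, and the certificate extends to saddle-point problems and monotone variational inequalities.

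## 1 Introduction

This paper concerns the convex program

$$f^*=\inf\{f(x):x\in S\}. \tag{1.1}$$

Here $S$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, for instance $\mathbb R^N$, and $f$ is convex. At any $x\in S$ an oracle returns $f(x)$ and a subgradient $g_f(x)$ with $|g_f(x)|\le L$. Projections onto $S$ are assumed to be available. For trial points $x^1,x^2,\ldots$, the record values and errors are

$$f^k_{\rm up}=\min_{j\le k}f(x^j),\qquad E_k=f^k_{\rm up}-f^*.$$

For a compact $S\subset\mathbb R^N$ of diameter $D$, Kiwiel [Kiw92, Theorem 3.5] proved that a bounded-storage version of the level method of [LNN95] computes gaps $\Delta^k\ge E_k$ such that

$$k>4(DL/\epsilon)^2\quad\Rightarrow\quad\Delta^k<\epsilon. \tag{1.2}$$

At a prescribed iteration $k$, the order $k^{-1/2}$ cannot be improved in high dimension [NYu83]. However, the function that shows this depends on $k$. Estimate (1.2) leaves open whether one function can be that hard at all iterations. We show that it cannot, and we determine which sequences of errors can be forced.

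Our method has two parameters, an initial step $r>0$ and a number $0<\delta\le1/2$. Suppose that (1.1) has a solution within distance $R$ of $x^1$, and let $\rho=(R^2+r^2)^{1/2}$. The iterates do not depend on $R$ or $L$. We prove that, for all $0<\epsilon\le L\rho$,

$$\sum_{k=1}^\infty\min\{E_k,\epsilon\}^2\le\frac{L^2\rho^2}{1-\delta}+\frac{100}{\delta^2}\,L\rho\,\epsilon\ln\frac{2eL\rho^2}{\delta r\epsilon}. \tag{1.3a}$$

The last term vanishes as $\epsilon\downarrow0$. In the setting of (1.2), the choice $r=D/2$, $\delta=1/2$ gives

$$\sum_{k=1}^\infty E_k^2\le1600\,(DL)^2, \tag{1.3b}$$

whereas summing the bounds implied by (1.2) gives a divergent series. If $R$ is known, the method also provides gaps $\Delta^k\ge E_k$ such that

$$k>\frac1{1-\delta}\Big(\frac{L\rho}{\epsilon}\Big)^2+\frac{50}{\delta^2}\,\frac{L\rho}{\epsilon}\ln\frac{2L\rho^2}{\delta r\epsilon}\quad\Rightarrow\quad\Delta^k<\epsilon. \tag{1.3c}$$

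Thus, for small $\epsilon$, the constant 4 in (1.2) may be replaced by any number above $R^2/D^2$. This ratio can be taken to be 1 for any starting point, and $1/4$ for a ball with center $x^1$.

The leading terms are best possible as $r,\delta\downarrow0$. In infinite dimension, any nonincreasing sequence $\gamma_k\ge0$ with $\sum_k\gamma_k^2\le L^2R^2$ bounds from below the errors of any given deterministic method on some problem. The constants in the lower-order terms have not been optimized, and (1.2) remains numerically better than (1.3c) at modest accuracy.

The model for (1.3a) is Polyak's method [Pol69]. When $f^*$ is known, its stepsizes $(f(x^k)-f^*)/|g_f(x^k)|^2$ give $\sum_kE_k^2\le L^2R^2$. Much work has gone into doing without $f^*$ and other problem data.

- Level methods [LNN95, Kiw92, BTN05, Lan15] attain the order $k^{-1/2}$ on (1.1). Recent versions also adapt to unknown growth and smoothness [JTZ26].
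- Polyak's method with an estimated optimal value converges [GoK99], and restarts recover its worst-case rate up to a logarithmic factor in the number of iterations [HaK19].
- For unknown $R$, the order $LR/\sqrt k$ is obtained up to a doubly logarithmic factor in [CaH22], and asymptotically up to a constant factor in [DeM23].
- The exact minimax error at a prescribed iteration is attained by the cutting-plane method of [DrT16], given $L$, $R$ and that iteration. Exact line searches remove the need for these data [DrT20], but fixed-step methods cannot be exactly optimal at all iterations [ZoG26].

Better exponents are possible on special sets such as $\ell_1$ balls [BGMM26, MaG26], but not on general $S$. To our knowledge, no dimension-free bound on $\sum_kE_k^2$ was available for a method that uses only the oracle above.

Several ingredients are borrowed. The distance estimate is Polyak's, and storage is bounded by aggregation as in [Kiw92]. A search along an aggregate subgradient appears in [DrT20]. The treatment of $S$ comes from [CuO18, Cut20]. Starting with a small reserve that may never become negative recalls coin betting [OrP16]. The new ingredient is a rule by which one oracle call advances Polyak's method for all candidate values of $f^*$ at once.

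The algorithm is stated in §2, and estimates (1.3) are proved in §3. Their optimality is the subject of §4. Saddle-point problems and variational inequalities are treated in §5, and §6 concludes.

Throughout, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the inner product and norm of $\mathcal H$, $P_S$ is the projection onto $S$, and $t_+=\max\{t,0\}$. We shall use the inequality

$$\langle y-P_S(y),P_S(y)-x\rangle\ge0\qquad\forall x\in S,\ y\in\mathcal H. \tag{1.4}$$

## 2 The level algorithm

Write a candidate for $f^*$ as $f^k_{\rm up}-u$, and call $u\ge0$ its *depth*. Polyak's stepsize is an affine function of the candidate. So if all candidates use the same subgradients, their iterates form a half-line

$$p^k(u)=z^k-uG^k,\qquad u\ge0.$$

Only one point of this half-line can be submitted to the oracle. At the other points, the resulting step may make more progress than Polyak's estimate requires, or less. We record the balance in a quadratic *reserve*

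$$q_k(u)=A_k+2B_ku+C_ku^2,$$

which must stay nonnegative for $u\ge0$. When $A_k,C_k>0$, we have

$$q_k(u)=C_k(u-U_k)^2+2M_ku,\qquad U_k=\sqrt{A_k/C_k},\quad M_k=B_k+\sqrt{A_kC_k}. \tag{2.1}$$

The next oracle call is made for the depth $U_k$, at which $q_k(u)/u$ is smallest.

**Algorithm 2.1**

**Step 0** (*Initialization*). Choose $x^1\in S$, $r>0$ and $0<\delta\le1/2$. Put $f^1_{\rm up}=f(x^1)$ and $g^1=g_f(x^1)$, and stop if $g^1=0$. Put $k=2$ and
$$\nu_1=|g^1|^{-2},\qquad p^1(u)=x^1-u\nu_1g^1,\qquad q_1(u)=r^2+\delta\nu_1u^2.$$

**Step 1** (*Level update*). Put $f^k_{\rm lev}=f^{k-1}_{\rm up}-U_{k-1}$.

**Step 2** (*Projection*). Put $y^k=p^{k-1}(U_{k-1})$, $x^k=P_S(y^k)$ and $n^k=y^k-x^k$.

**Step 3** (*Objective evaluation*). Call the oracle at $x^k$, and put
$$f^k_{\rm up}=\min\{f^{k-1}_{\rm up},f(x^k)\},\qquad d_k=f^{k-1}_{\rm up}-f^k_{\rm up},\qquad V_k=f^k_{\rm up}-f^k_{\rm lev}=U_{k-1}-d_k.$$

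**Step 4** (*Subgradient correction*). If $\langle g_f(x^k),n^k\rangle\ge0$, put $g^k=g_f(x^k)$. Otherwise put $g^k=g_f(x^k)-\langle g_f(x^k),n^k\rangle n^k/|n^k|^2$. Stop if $g^k=0$.

**Step 5** (*Stepsize*). Put
$$a_k=\langle g^k,G^{k-1}\rangle,\qquad b_k=\min\{(a_k)_+,1\},\qquad s_k=b_k(2a_k-b_k),$$
and $w_k(u)=(1-b_k)u+b_kV_k$. If $V_k<0$, put $\nu_k=0$. Otherwise put
$$\nu_k=\min\Big\{\frac1{|g^k|^2},\ \frac{\delta C_{k-1}}{2a_k^2}\Big\},$$
where the second entry is $\infty$ if $a_k=0$.

**Step 6** (*Aggregation*). Put

$$p^k(u)=p^{k-1}(u+d_k)-\nu_kw_k(u)g^k, \tag{2.2a}$$

$$q_k(u)=q_{k-1}(u+d_k)+\nu_k\big[\delta u^2+2a_ku(V_k-u)+s_k(V_k-u)^2\big]. \tag{2.2b}$$

Replace $k$ by $k+1$ and return to Step 1.

Step 6 updates only the vectors $z^k,G^k$ and the numbers $A_k,B_k,C_k$. The shift by $d_k$ accounts for the decrease of the record value.

Step 4 ensures that $|g^k|\le L$ and

$$\langle g^k,y^k-x\rangle\ge\langle g_f(x^k),x^k-x\rangle\ge f(x^k)-f(x)\qquad\forall x\in S. \tag{2.3}$$

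This is immediate in the first case of Step 4. In the second case, $g^k$ is orthogonal to $n^k$ and differs from $g_f(x^k)$ by a positive multiple of $n^k$, so (1.4) applies. In particular, $x^k$ is optimal if the algorithm stops. We then let $f^j_{\rm up}=f^*$ for all $j\ge k$. Statements below about $p^k$ and $q_k$ refer to completed iterations.

Call iteration $k$ *full* if $\nu_k=|g^k|^{-2}$, *damped* if $0<\nu_k<|g^k|^{-2}$, and *skipped* if $\nu_k=0$. A skipped iteration is one at which the objective falls below the level. Define

$$\omega_k=(1-\delta)\nu_k,\qquad\Omega_k=\sum_{j\le k}\omega_j,\qquad\Omega_0=0.$$

## 3 Convergence

We shall prove Polyak's estimate with the weights $\omega_k$, and then show that most iterations are full. The first lemma shows that the algorithm is well defined and identifies a quantity that never decreases. Let

$$\Pi_k=M_k^4A_k\quad(k\ge1),\qquad\xi_k=\nu_ks_k/C_{k-1}\quad(k\ge2).$$

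**Lemma 3.1.** *The numbers $A_k$, $C_k$ and $M_k$ are positive, so $q_k(u)\ge0$ for $u\ge0$. For $k\ge2$,*

$$0\le\xi_k\le\delta/2,\qquad C_k\ge(1-\xi_k/\delta)C_{k-1},\qquad\Pi_k\ge(1+\xi_k)\Pi_{k-1}.$$

*If iteration $k$ is skipped, then $\Pi_k\ge4\Pi_{k-1}$.*

**Proof.** We have $A_1=r^2$, $C_1=\delta\nu_1$ and $M_1=r\sqrt{\delta\nu_1}$. For the inductive step, write $A,C,U,M$ for the quantities with index $k-1$, and $a,s,\nu,d,V,\xi$ for those with index $k$. Let $C'=C+\nu s=(1+\xi)C$. By (2.1) and (2.2b),

$$q_k(u)=C'(V-u)^2+2\nu au(V-u)+\nu\delta u^2+2M(u+d).$$

Hence

$$A_k=C'V^2+2Md,\qquad B_k=M-(C'-\nu a)V,\qquad C_k=C'-\nu(2a-\delta). \tag{3.1}$$

Either $d>0$ or $V=U>0$, so $A_k>0$.

(i) The number $s$ equals $0$ for $a\le0$, $a^2$ for $0\le a\le1$, and $2a-1$ for $a\ge1$. In each case $0\le s\le a^2$ and $2a-\delta\le s/\delta$. Since $\nu a^2\le\delta C/2$, we get $0\le\xi\le\delta/2$ and

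$$C_k\ge C'-(\xi/\delta)C\ge C'/2>0. \tag{3.2}$$

This also gives $C_k\ge(1-\xi/\delta)C$.

(ii) By (3.1),
$$C'C_k=(C'-\nu a)^2+\nu(\delta C'-\nu a^2)\ge(C'-\nu a)^2.$$
Thus $B_k\ge M-\sqrt{C'C_k}\,V$ if $V\ge0$. If $V<0$, the same relation holds with equality, because $\nu=0$. Moreover,
$$\sqrt{A_k}\big(\sqrt{A_k}-\sqrt{C'}V\big)\ge(A_k-C'V^2)/2=Md.$$
Therefore
$$M_k\ge M+\sqrt{C_k}\big(\sqrt{A_k}-\sqrt{C'}V\big)\ge M\big(1+d\sqrt{C_k/A_k}\big)>0,$$
and so
$$\sqrt{\Pi_k}=M_k^2\sqrt{A_k}\ge M^2\big(\sqrt{A_k}+2d\sqrt{C_k}\big)\ge M^2\big(\sqrt{C'}V+2d\sqrt{C_k}\big).$$
By (3.2), the last bracket is at least $\sqrt{C'}(V+d)=\sqrt{(1+\xi)A}$. At a skipped iteration we have $C_k=C'=C$ and $d>U$, so the bracket equals $\sqrt C(U+d)\ge2\sqrt A$. □

**Lemma 3.2.** *Let $x\in S$ satisfy $f(x)\le f^k_{\rm up}$, and let $u_j=f^j_{\rm up}-f(x)$ for $j\le k$. Then*

$$|p^k(u_k)-x|^2+q_k(u_k)+\sum_{j\le k}\omega_ju_j^2\le|x^1-x|^2+r^2. \tag{3.3}$$

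**Proof.** The subgradient inequality gives $|p^1(u_1)-x|^2\le|x^1-x|^2-\nu_1u_1^2$, which is (3.3) for $k=1$.

For $k\ge2$, let $u=u_k$, $t=V_k-u$ and $w=w_k(u)=u+b_kt$. Since $u_{k-1}=u+d_k$, the point $p=p^{k-1}(u_{k-1})$ equals $y^k+tG^{k-1}$. Hence (2.3) yields

$$\langle g^k,p-x\rangle\ge u+a_kt. \tag{3.4}$$

Step 5 ensures that $\nu_kw\ge0$ and $\nu_k|g^k|^2\le1$. Consequently,

$$\begin{aligned}
|p-x|^2-|p^k(u)-x|^2&=2\nu_kw\langle g^k,p-x\rangle-\nu_k^2w^2|g^k|^2\\
&\ge\nu_k\big[2w(u+a_kt)-w^2\big]\\
&=\nu_k\big[u^2+2a_kut+s_kt^2\big]\\
&=\omega_ku^2+q_k(u)-q_{k-1}(u_{k-1}).
\end{aligned}$$

The assertion follows by induction. □

The aggregate subgradient grows no faster than the square root of the total weight.

**Lemma 3.3.** *We have $|G^k|^2+C_k\le3\Omega_k$.*

**Proof.** For $k=1$ the left side is $(1+\delta)\nu_1$. For $k\ge2$, (2.2a) gives $G^k=G^{k-1}+\nu_k(1-b_k)g^k$. By (3.1), the left side increases by at most

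$$\nu_k\big[2(1-b_k)a_k+(1-b_k)^2+s_k-2a_k+\delta\big]=\nu_k(1+\delta-2b_k).$$

It remains to note that $1+\delta\le3(1-\delta)$. □

We can now count the iterations that are not full. For a given $\rho\ge r$, let

$$m(u)=\frac{50}{\delta^2}\,\frac{L\rho}{u}\ln\frac{2L\rho^2}{\delta ru}.$$

This function is positive and decreasing on $(0,\sqrt2L\rho]$.

**Lemma 3.4.** *Suppose that $u>0$ and $\rho\ge r$ satisfy*

$$q_k(u)+\Omega_ku^2\le\rho^2. \tag{3.5}$$

*Then $u\le\sqrt2L\rho$, at most $m(u)$ of the first $k$ iterations are not full, and*

$$k\le\frac{L^2\Omega_k}{1-\delta}+m(u)\le\frac{(L\rho/u)^2}{1-\delta}+m(u). \tag{3.6}$$

**Proof.** (i) Let $T=L\rho/u$, $\Lambda=\ln\big(2T\rho/(\delta r)\big)$ and $\alpha=L\sqrt{3\Omega_k}$. Since $\Omega_k\ge\omega_1\ge1/(2L^2)$, (3.5) gives $1/2\le L^2\Omega_k\le T^2$. Thus $u\le\sqrt2L\rho$, $\Lambda>0$ and $1<\alpha\le\sqrt3T$. By Lemma 3.3, $|a_j|\le\alpha$ for $2\le j\le k$.

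(ii) By (2.1), $q_k(u)=(\sqrt{A_k}-\sqrt{C_k}u)^2+2M_ku$. Hence $M_k\le\rho^2/(2u)$. Lemma 3.3 and the Cauchy–Schwarz inequality give
$$\sqrt{A_k}\le\sqrt{q_k(u)}+\sqrt{3\Omega_k}\,u\le2\rho.$$
Since $\Pi_1\ge r^6\delta^2/L^4$ and $C_1\ge\delta/L^2$, we obtain

$$\frac{\Pi_k}{\Pi_1}\le\Big(\frac\rho r\Big)^6\frac{T^4}{4\delta^2}\le e^{6\Lambda},\qquad\frac{C_k}{C_1}\le\frac{3T^2}{\delta}\le e^{2\Lambda}. \tag{3.7}$$

For $0\le t\le1/2$ we have $\ln(1+t)\ge4t/5$ and $\ln(1-t)\ge-2t$. By Lemma 3.1 and (3.7), at most $6\Lambda/\ln4\le4.4\Lambda$ iterations are skipped, and

$$\sum_{j=2}^k\xi_j\le7.5\Lambda. \tag{3.8}$$

(iii) At a damped iteration $j$, we have $a_j\ne0$ and $\nu_j=\delta C_{j-1}/(2a_j^2)$. If $a_j>0$, then
$$\xi_j=\frac{\delta s_j}{2a_j^2}\ge\frac{\delta}{2\max\{1,a_j\}}\ge\frac\delta{2\alpha}.$$
By (3.8), there are at most $15\alpha\Lambda/\delta$ such iterations.

(iv) If iteration $j$ is damped and $a_j<0$, then (3.1) gives $C_j\ge(1+\delta/\alpha)C_{j-1}$. So $\ln C_j$ increases by at least $4\delta/(5\alpha)$. At any other iteration it decreases by at most $2\xi_j/\delta$, by Lemma 3.1. In view of (3.7) and (3.8), the number of damped iterations with $a_j<0$ is at most
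$$\frac{5\alpha}{4\delta}\Big(2\Lambda+\frac{15\Lambda}\delta\Big)\le\frac{20\alpha\Lambda}{\delta^2}.$$

(v) Since $\delta\le1/2$ and $\alpha>1$, the three counts add up to at most
$$(1.1+7.5+20)\,\alpha\Lambda/\delta^2\le50T\Lambda/\delta^2=m(u).$$
Each full iteration contributes at least $(1-\delta)/L^2$ to $\Omega_k$, and (3.6) follows. □

The main result holds for every comparison point, whether or not it is optimal.

**Theorem 3.5.** *Let $x\in S$, $\rho\ge(|x-x^1|^2+r^2)^{1/2}$ and $E_k(x)=(f^k_{\rm up}-f(x))_+$. Then, for all $0<\epsilon\le L\rho$,*

$$\sum_{k=1}^\infty\min\{E_k(x),\epsilon\}^2\le\frac{L^2\rho^2}{1-\delta}+\frac{100}{\delta^2}\,L\rho\,\epsilon\ln\frac{2eL\rho^2}{\delta r\epsilon}.$$

*In particular,* (1.3a) *holds.*

**Proof.** Fix $0<u<\epsilon$, and let $n(u)$ be the number of indices $k$ with $E_k(x)>u$. These indices form an initial segment, because $E_k(x)$ is nonincreasing. For each of them, Lemma 3.2 gives (3.5) at the depth $E_k(x)$. Since $m$ is decreasing, Lemma 3.4 shows that $n(u)$ is finite and

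$$n(u)\le\frac{L^2\Omega_{n(u)}}{1-\delta}+m(u). \tag{3.9}$$

This also holds when $n(u)=0$. Multiply (3.9) by $2u$ and integrate over $(0,\epsilon)$. On the left we get
$$\int_0^\epsilon2u\,n(u)\,du=\sum_k\min\{E_k(x),\epsilon\}^2.$$
On the right, Lemmas 3.1 and 3.2 give
$$\int_0^\epsilon2u\,\Omega_{n(u)}\,du\le\sum_{k:\,E_k(x)>0}\omega_kE_k(x)^2\le\rho^2,$$
and direct integration gives
$$\int_0^\epsilon2u\,m(u)\,du=\frac{100}{\delta^2}\,L\rho\,\epsilon\ln\frac{2eL\rho^2}{\delta r\epsilon}.\qquad\square$$

**Corollary 3.6.** *We always have $f^k_{\rm up}\downarrow f^*$. If* (1.1) *has a solution within distance $R$ of $x^1$ and $\rho^2=R^2+r^2$, then*

$$\sum_{k=1}^\infty E_k^2\le\Big(\frac1{1-\delta}+\frac{100}{\delta^2}\ln\frac{2e\rho}{\delta r}\Big)L^2\rho^2. \tag{3.10}$$

*Consequently $\sqrt k\,E_k\to0$ and $\liminf_k\sqrt{k\ln k}\,E_k=0$. For $r=R/2$ and $\delta=1/2$, the right side of* (3.10) *is at most $1600L^2R^2$, which gives* (1.3b).

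**Proof.** Theorem 3.5 implies $E_k(x)\to0$ for every $x\in S$, which is the first assertion. Since $E_k\le E_1\le LR$, the choice $\epsilon=L\rho$ gives (3.10). By monotonicity, $kE_k^2\le2\sum_{j\ge k/2}E_j^2\to0$. The lower limit is zero because $\sum_k1/(k\ln k)$ diverges. Finally, $\frac54\big(2+400\ln(4e\sqrt5)\big)<1600$. □

When $R$ is known, the reserve also supplies a stopping criterion. Let

$$\Delta^k=\max\{u\ge0:q_k(u)+\Omega_ku^2\le R^2+r^2\},$$

which is found by solving a quadratic equation. If the algorithm has stopped, let $\Delta^k=0$.

**Theorem 3.7.** *If* (1.1) *has a solution within distance $R$ of $x^1$, then $\Delta^k$ is well defined, $E_k\le\Delta^k$, and* (1.3c) *holds for all $0<\epsilon\le L\rho$.*

**Proof.** By Lemma 3.2, the set defining $\Delta^k$ contains $E_k$. This set is compact. If $\Delta^k\ge\epsilon$, apply Lemma 3.4 with $u=\Delta^k$ to get $k\le(L\rho/\epsilon)^2/(1-\delta)+m(\epsilon)$. □

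## 4 Optimality of the estimates

In this section $\mathcal H$ is infinite-dimensional and $S=\{x:|x|\le R\}$. A *method* is any deterministic rule that chooses each trial point from the previous answers of the oracle. It may use $L$ and $R$.

Call a sequence $\gamma_1\ge\gamma_2\ge\cdots\ge0$ *unavoidable* if, for every method, there are a convex $L$-Lipschitz function and an oracle for it such that $E_k\ge\gamma_k$ for all $k$. Let $\|\gamma\|=(\sum_k\gamma_k^2)^{1/2}$.

The lower bounds below adapt the resisting oracle of [NYu83]. An analogous description of decay rates by integrability is known for gradient flows [SiW23].

**Theorem 4.1.** (a) *If $\|\gamma\|\le LR$, then $\gamma$ is unavoidable.*

(b) *If $\gamma$ is unavoidable, then $\|\gamma\|\le40LR$.*

(c) *For each $\eta>0$ there is $\theta>0$, depending only on $\eta$, such that every unavoidable sequence with $\gamma_1\le\theta LR$ satisfies $\|\gamma\|\le(1+\eta)LR$.*

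**Proof.** (a) When the method submits $x^k$, choose a unit vector $v^k$ orthogonal to $x^1,\ldots,x^k$ and to $v^1,\ldots,v^{k-1}$. Return the value $\max_{j\le k}[\gamma_j+L\langle v^j,x^k\rangle]$, which is at least $\gamma_k$. As the subgradient, return $Lv^j$ for the least maximizing index $j$. Define

$$f(x)=\max\Big\{0,\ \sup_j\big[\gamma_j+L\langle v^j,x\rangle\big]\Big\}.$$

At $x^k$, each piece with $j>k$ has the value $\gamma_j\le\gamma_k$. Hence all answers are correct for $f$, and repeated points receive the same answer. The point $x^*=-\sum_j\gamma_jv^j/L$ lies in $S$ and satisfies $f(x^*)=0$. So $f^*=0$ and $E_k\ge\gamma_k$.

(b) Apply Corollary 3.6 with $x^1=0$, $r=R/2$ and $\delta=1/2$.

(c) Run Algorithm 2.1 from $x^1=0$, with $r/R$ and $\delta$ so small that $\rho^2/(1-\delta)<(1+\eta)^2R^2$. On some problem we have $\gamma_k\le\min\{E_k,\theta LR\}$ for all $k$. Apply (1.3a) with $\epsilon=\theta LR$. Its last term, divided by $L^2R^2$, tends to zero with $\theta$. □

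For example, $cLR/(\sqrt k\ln(k+1))$ is unavoidable for small $c>0$, while $cLR/\sqrt{k\ln(k+1)}$ is not unavoidable for any $c>0$. In $\mathbb R^N$, the construction in (a) works for the first $\lfloor N/2\rfloor$ iterations.

Square summability cannot be extended from the errors to the gaps.

**Theorem 4.2.** *Suppose that a method reports, after each oracle call, a number $\Delta^k$ that bounds $E_k$ from above on every problem. Then there is one problem on which $\Delta^k\ge LR/\sqrt k$ for all $k$.*

**Proof.** Use the preceding construction with $\gamma=0$. The first $k$ answers are also correct for the function $\max_{j\le k}L\langle v^j,\cdot\rangle$. Its minimum over $S$ is $-LR/\sqrt k$, while $f^k_{\rm up}\ge0$. □

Thus the leading term of (1.3c) cannot be reduced below $(LR/\epsilon)^2$.

## 5 Saddle-point problems and variational inequalities

The gap estimate extends to the problems treated in [Kiw92, §§6–7]. Suppose that $|x-x^1|\le R$ for all $x\in S$, and let $\Psi:S\to\mathcal H$ satisfy $|\Psi|\le L$. There are two cases of interest.

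- For a variational inequality, $\Psi$ is monotone. The error of $\bar x\in S$ is $\sup_{x\in S}\langle\Psi(x),\bar x-x\rangle$.
- For a saddle-point problem, $S=S_1\times S_2$ and $\Psi=(\Phi_1',-\Phi_2')$, where $\Phi$ is convex-concave and $\Phi'_1,\Phi'_2$ are its partial sub- and supergradients. The error of $\bar x$ is $\sup_{x\in S}[\Phi(\bar x_1,x_2)-\Phi(x_1,\bar x_2)]$.

Let $h_j(x)=\langle\Psi(x^j),x^j-x\rangle$. In both cases, the error of a convex combination $\sum_j\mu_jx^j$ is at most $\sup_S\sum_j\mu_jh_j$. In the first case this follows from $\langle\Psi(x),x^j-x\rangle\le h_j(x)$. In the second it follows from $\Phi(x^j_1,x_2)-\Phi(x_1,x^j_2)\le h_j(x)$ and Jensen's inequality.

Run Algorithm 2.1 with $\Psi$ in place of $g_f$ and with all objective values set to zero. Then $d_k=0$ and $V_k>0$. If the algorithm stops, the first inequality in (2.3) gives $h_k\le0$ on $S$, so $x^k$ has error zero. Otherwise, let $w_1(u)=u$ and define, for $u>0$,

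$$\bar x^k(u)=\sum_{j\le k}\nu_jw_j(u)x^j\Big/\sum_{j\le k}\nu_jw_j(u).$$

The numerator and denominator are affine in $u$. Two more vectors and two more numbers therefore suffice to recover $\bar x^k(u)$ for any $u$, and the accuracy need not be chosen in advance.

**Theorem 5.1.** *Let $\rho^2=R^2+r^2$ and $0<\epsilon\le L\rho$. If $q_k(\epsilon)+\Omega_k\epsilon^2>\rho^2$, then the error of $\bar x^k(\epsilon)$ is at most $\epsilon$. This test is passed whenever $k$ exceeds the bound in* (1.3c).

**Proof.** Repeat the proof of Lemma 3.2 with the fixed depth $u=\epsilon$ and any $x\in S$. Inequality (3.4) becomes $\langle g^k,p-x\rangle\ge h_k(x)+a_kt$, and we obtain

$$|p^k(\epsilon)-x|^2+q_k(\epsilon)+\Omega_k\epsilon^2+2\sum_{j\le k}\nu_jw_j(\epsilon)\big[h_j(x)-\epsilon\big]\le\rho^2.$$

If the test is passed, the last sum is negative for every $x\in S$. This proves the first assertion.

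Lemmas 3.1, 3.3 and 3.4 use only the recursions of the algorithm and the bounds $d_k\ge0$, $|g^k|\le L$, so they remain valid. If the test fails, Lemma 3.4 applies with $u=\epsilon$ and bounds $k$ as required. □

## 6 Conclusions

Polyak's bound on the sum of squared record errors can be attained without knowing the optimal value, with bounded storage and with an arbitrarily small loss in the leading constant. Together with the matching lower bound, this shows that the $\ell_2$ norm decides which error sequences can be forced in high dimension. The order $k^{-1/2}$ of [Kiw92] is the correct one for certified gaps, while the true errors can be made $o(k^{-1/2})$ on every solvable problem.

We have not tested the method numerically, and we do not know the best lower-order terms in (1.3).
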